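# THE PRICE OF UNKNOWN TRANSIENT AMPLITUDE, ONE PULL AT A TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Two improving runs compete for updates, and the $s$th update of run $i$ returns $\mu_i+\beta_i s^{-r}$ plus Gaussian noise. Anonymous (2027) found the exact local minimax error for choosing the smaller limit $\mu_i$ under adaptive allocation and stopping. Not knowing the amplitudes $\beta_i$ multiplies the required budget by $\kappa(r)$, which is $(1-r)^2/r^2$ for $r<1/2$ and $1$ otherwise. We give a short, elementary proof of this theorem at full strength. If an amplitude is drawn from a fixed normal prior, each pull of its arm, with finitely many exceptions, can be generated from one stationary sample whose variance is inflated by almost $\kappa(r)$. Every adaptive policy thereby becomes a test between two normal means on an i.i.d. sample of fixed size, and the Neyman–Pearson lemma gives the constant. The proof uses no matrices, martingales, or limits that must be uniform over allocations. The simulation can also be reversed, which shows that the factor $\kappa(r)$ persists when any fixed number of arms are simultaneously near a tie.

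## 1 Introduction

Suppose that a learner must decide which of several unfinished runs will eventually have the lowest loss. An update advances only the run that receives it, and the $s$th update of run, or arm, $i$ returns

$$Y_{i,s}=\mu_i+\beta_i s^{-r}+\varepsilon_{i,s},\qquad \varepsilon_{i,s}\overset{\text{iid}}{\sim}N(0,\sigma^2).\tag{1}$$

The learner knows $r>0$ and $\sigma>0$ and seeks the smallest $\mu_i$. An oracle who also knows the amplitudes $\beta_i$ can subtract the transients and faces a stationary bandit.

The main theorem of Anonymous (2027, Theorem 2), henceforth the *source paper*, compares the two for a pair of arms with gap $c/\sqrt T$ and at most $CT$ pulls. The learner's asymptotic minimax error is $\Phi(-c\sqrt C/[2\sigma\sqrt{\kappa(r)}])$, where

$$\kappa(r):=\begin{cases}(1-r)^2/r^2,&0<r<1/2,\\ 1,&r\ge 1/2,\end{cases}\tag{2}$$

and the oracle's is $\Phi(-c\sqrt C/[2\sigma])$. The difficult half is the lower bound. Its original proof computes the random total information collected by a policy, bounds that information uniformly over allocations, and converts the bound into a statement about testing.

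We look at a single pull instead. Put a normal prior on an arm's amplitude and hold its past observations fixed. Raising $\mu$ raises the mean of the next observation, but it also lowers the posterior mean of the amplitude. For $r<1/2$, the net effect per unit of $\mu$ tends to

$$1-\frac{1-2r}{1-r}=\frac{r}{1-r}=\frac1{\sqrt{\kappa(r)}}.$$

A late pull thus carries the signal of one $N(\mu,\kappa(r)\sigma^2)$ sample. If the two limits lie symmetrically around a known point, one stream of such samples can supply both arms. The division of the budget between them then plays no part in the argument.

**Contributions.**

1. **A single-arm simulation.** For every $\gamma<\kappa(r)$, the first $n$ pulls of an arm with a normal amplitude can be generated online from $n+O(1)$ independent $N(\mu,\gamma\sigma^2)$ samples (Theorem 1).
2. **A simpler proof of the adaptive two-arm value.** We recover the source theorem for every exponent, amplitude interval, and policy that it covers, including its oracle statement (Theorem 2). Appendices A–C contain the entire proof.
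3. **The same price under simultaneous ties.** For $K$ arms and any bounded local class, the learner with cap $\kappa(r)CT$ and the oracle with cap $CT$ have the same limiting minimax error (Theorem 3). This by-product is not needed for Theorem 2.

**Notation.** We write $\Phi$ for the $N(0,1)$ distribution function, abbreviate $\kappa=\kappa(r)$, and set

$$x_s=s^{-r},\qquad a_n=\sum_{s\le n}x_s,\qquad b_n=\sum_{s\le n}x_s^2,\qquad a_0=b_0=0.$$

The subscript $\bullet$ is either un (unknown amplitudes) or or (oracle).

## 2 Related works

The inverse-polynomial bandit model appears in Cella et al. (2021). As the source paper explains, the coefficient $(1-r)^2/r^2$ is implicit in the regression analysis of Takemori et al. (2024). The exact adaptive value is due to the source paper, whose proof is the only earlier one we know.

We retain three of its ideas: balanced least squares for the upper bound, symmetric alternatives for the limits, and a normal nuisance prior whose inadmissible mass is subtracted at the end. Our predictive formula (7) is a scalar counterpart of the conjugacy step that opens its Lemma 8. The new step is to use that formula to generate the data from a stationary stream. Table 1 lists what this removes. No result of the source paper is assumed.

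Table 1: The two proofs of the lower bound. Lemma numbers refer to the source paper.

| Step | Source paper | This paper |
|---|---|---|
| Nuisance prior | Two amplitudes and a common intercept, rescaled with $T$ | One scalar per arm, independent of $T$ |
| Calculation | Sequential likelihood ratio, block inversion, Woodbury identity (Lemma 8) | One conditional mean and variance |
| Control of allocations | Uniform Riemann sums, ridge limit by Dini's theorem (Lemmas 9–10) | Counting samples |
| Testing bound | Completion of a random martingale bracket (Lemma 7) | Neyman–Pearson at a fixed sample size |
| The range $r\ge1/2$ | Separate construction (Lemma 11) | Same construction |

**Statistical positioning.** Comparing experiments by simulating one from another goes back to Blackwell (1953). For two stationary Gaussian arms, Adusumilli (2022) proves minimax optimality of Neyman allocation using a two-point prior under which the choice of arm is immaterial. Our shared stream uses the equal-variance form of that symmetry.

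Smith & Thakurta (2022) simulate adaptive Gaussian queries online to prove a composition theorem for differential privacy. Their theorem could replace the completion step of the source proof, but the uniform information bound would still be needed. We need neither, because our simulator consumes identically distributed samples.

Formula (7) is a case of the filter of Kalman (1960). The reverse simulation in Appendix D uses the recursive residuals of Brown et al. (1975). For $r<1/2$, its continuous-time analogue is a Müntz transform of Brownian motion, a construction originating with Lévy (see Alili & Wu, 2014, Theorem 2.1). We derive the formulas we use.

## 3 The Single-Arm Simulation

Consider one arm and omit its index. For $\beta_0\in\mathbb R$ and $\lambda>0$, give its amplitude the prior

$$\Pi_\lambda:=N(\beta_0,\sigma^2/\lambda),$$

independently of the noise. The limit $\mu$ remains a fixed unknown number.

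**Theorem 1** (Online simulation from stationary samples). *Fix $\beta_0$, $\lambda>0$, and $0<\gamma<\kappa$. There are a finite integer $m=m(r,\lambda,\gamma)$ and a randomized procedure, not depending on $\mu$, that reads i.i.d. $N(\mu,\gamma\sigma^2)$ inputs and emits outputs one at a time, such that:*

1. *the outputs have the joint law of $(\mu+\beta x_s+\varepsilon_s)_{s\ge1}$ with $\beta\sim\Pi_\lambda$;*
2. *for every $n$, the first $n$ outputs use at most $n+m$ inputs.*

The proof is in Appendix A. Concentrating the prior changes the overhead $m$ but not the range of $\gamma$. This explains why an arbitrarily short interval of possible amplitudes already incurs the full price.

## 4 Balanced Two-Arm Benchmark

The attaining rule is the one used in the source paper. For $n\ge2$, put $D_n:=n-a_n^2/b_n$.

**Proposition 1** (Error of balanced sampling). *Suppose that $|\mu_1-\mu_2|\ge\Delta>0$. Pull each arm $n\ge 2$ times and choose the smaller least-squares intercept. For all amplitudes, the error is at most*

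$$\Phi\big(-\Delta\sqrt{D_n/2}\,/\sigma\big),\qquad\text{and}\qquad D_n/n\to1/\kappa.\tag{3}$$

*With revealed amplitudes, comparing the averages of $Y_{i,s}-\beta_ix_s$ gives the same error bound with $n$ in place of $D_n$.*

The proof is in Appendix B.

## 5 The Adaptive Two-Arm Value

Fix $\mu_0\in\mathbb R$ and a compact interval $\mathcal B\subset(0,\infty)$ with an interior point $\beta_0$. A *policy* uses its history, which includes any internal randomization, to select the next arm or to stop. A possibly randomized *recommendation* $\psi$ then names an arm. Neither may depend on the unknown parameters. In the oracle problem, both may depend on $(\beta_1,\beta_2)$.

Write $\mu_i=\mu_0+u_i/\sqrt T$ and let $i^*(u)$ be the index of the smallest coordinate of $u$. The risk of a policy $\pi$ is

$$\mathcal R^{\pi}_{T,M,\bullet}:=\inf_\psi\ \sup_{\substack{|u_1|,|u_2|\le M,\ |u_1-u_2|\ge c\\ \beta\in\mathcal B^2}}\mathbb P^{\pi}_{u,\beta}\big(\psi\ne i^*(u)\big).$$

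As in the source paper, the minimax envelopes are

$$\underline{\mathfrak R}_\bullet:=\inf_{(\pi_T)}\lim_{M\to\infty}\liminf_{T\to\infty}\mathcal R^{\pi_T}_{T,M,\bullet},\qquad \overline{\mathfrak R}_\bullet:=\inf_{(\pi_T)}\lim_{M\to\infty}\limsup_{T\to\infty}\mathcal R^{\pi_T}_{T,M,\bullet}.$$

The infima run over all sequences in which $\pi_T$ makes at most $CT$ pulls almost surely. The limits in $M$ exist by monotonicity.

**Theorem 2** (Adaptive two-arm value; Anonymous, 2027). *For all $r,c,C>0$ and every such $\mathcal B$,*

$$\underline{\mathfrak R}_{\rm un}=\overline{\mathfrak R}_{\rm un}=\Phi\left(-\frac{c\sqrt C}{2\sigma\sqrt{\kappa(r)}}\right),\qquad \underline{\mathfrak R}_{\rm or}=\overline{\mathfrak R}_{\rm or}=\Phi\left(-\frac{c\sqrt C}{2\sigma}\right).\tag{4}$$

*The rules of Proposition 1 attain these values. In particular, matching the oracle's error takes $\kappa(r)$ times its first-order budget.*

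**Proof roadmap.** Take $(\mu_1,\mu_2)=(\mu_0-\theta,\mu_0+\theta)$ with $\theta=\pm c/(2\sqrt T)$. A sample $X\sim N(\theta,\gamma\sigma^2)$ can feed the simulator of arm 1 as $\mu_0-X$, or that of arm 2 as $\mu_0+X$. Any policy can therefore be run on $\lfloor CT\rfloor+2m$ such samples. It cannot find the sign of $\theta$ more reliably than the sign of their sum does. Appendix C gives the proof, which works for each fixed $M\ge c/2$.

## 6 From Two Arms to Simultaneous Ties

For unrestricted policies, the source paper treats $K$ arms only when a single challenger is close to the best arm, and it leaves simultaneous local ties open. Theorem 1 acts on each arm separately, so it does not need that restriction.

Fix $K\ge2$ and a nonempty bounded set $U\subset\mathbb R^K$ whose elements each have a unique smallest coordinate. With $\mu_i=\mu_0+u_i/\sqrt T$, let $\mathfrak R^U_{T,\bullet}(C)$ be the minimax error over $u\in U$ and $\beta\in\mathcal B^K$, among all policies and recommendations using at most $CT$ pulls almost surely.

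**Theorem 3** (The price under simultaneous local ties). *There is a continuous nonincreasing function $\mathcal V$ on $(0,\infty)$, depending only on $U$, such that for all $r,C>0$,*

$$\lim_{T\to\infty}\mathfrak R^U_{T,\rm un}(C)=\mathcal V\left(\frac{C}{\sigma^2\kappa(r)}\right),\qquad \lim_{T\to\infty}\mathfrak R^U_{T,\rm or}(C)=\mathcal V\left(\frac{C}{\sigma^2}\right).\tag{5}$$

The proof is in Appendix D. It identifies $\mathcal V$ as the limiting minimax error of a stationary Gaussian bandit.

## 7 Limitations and Conclusion

Adaptive allocation cannot avoid the factor $\kappa(r)$ because the factor is paid on each late pull, whichever arm receives it. This observation reduces the two-arm lower bound to one conditional normal law and one fixed-sample test.

We keep the source theorem's assumptions of Gaussian noise, known $r$ and $\sigma$, and an almost-sure cap. We do not revisit the source paper's other results. Theorem 3 removes the transient from the simultaneous-tie problem, but it does not evaluate $\mathcal V$ or identify an optimal stationary policy for $K\ge3$.

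## A Proof of the Single-Arm Simulation Theorem

We may assume $\beta_0=0$, since the known term $\beta_0x_s$ can be added to each output.

**The law of the next pull.** Given $Y_1,\dots,Y_{s-1}$, the density of $\beta$ is proportional to

$$\exp\Big\{-\frac1{2\sigma^2}\Big[\lambda\beta^2+\sum_{j<s}(Y_j-\mu-\beta x_j)^2\Big]\Big\}.\tag{6}$$

This is normal with mean $\sum_{j<s}x_j(Y_j-\mu)/(\lambda+b_{s-1})$ and variance $\sigma^2/(\lambda+b_{s-1})$. Since $Y_s=\mu+\beta x_s+\varepsilon_s$,

$$Y_s\mid Y_1,\dots,Y_{s-1}\ \sim\ N(g_s+w_s\mu,\ \sigma^2v_s),\tag{7}$$

where

$$g_s=\frac{x_s\sum_{j<s}x_jY_j}{\lambda+b_{s-1}},\qquad w_s=1-\frac{x_sa_{s-1}}{\lambda+b_{s-1}},\qquad v_s=1+\frac{x_s^2}{\lambda+b_{s-1}}.\tag{8}$$

All three quantities can be computed without knowing $\mu$.

**The coefficient of $\mu$.** The sequence $x_s$ decreases, so $x_sa_{s-1}\le b_{s-1}$ and $0<w_s\le1$. If $r<1/2$, comparison with integrals gives

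$$a_n\sim\frac{n^{1-r}}{1-r},\qquad b_n\sim\frac{n^{1-2r}}{1-2r},\tag{9}$$

and hence $w_s\to1-(1-2r)/(1-r)=\kappa^{-1/2}$. Since $\kappa=1$ for $r\ge1/2$, we have $\limsup_s w_s^2\le1/\kappa$ for every $r>0$.

As $\gamma<\kappa$, the positive integers $k_s:=\lceil\gamma w_s^2\rceil$ equal $1$ for all large $s$. Thus $m:=\sum_{s\ge1}(k_s-1)$ is finite.

**The procedure.** At step $s$, compute $g_s$ from the earlier outputs, take the average $\bar X$ of $k_s$ unused inputs, and emit

$$Y_s:=g_s+w_s\bar X+\xi_s,\qquad \xi_s\sim N\big(0,\ \sigma^2(v_s-\gamma w_s^2/k_s)\big),$$

with $\xi_s$ drawn independently. Its variance is nonnegative because $\gamma w_s^2/k_s\le1\le v_s$. Given the past, the output has exactly the law (7), so induction on $s$ gives the required joint law. The first $n$ outputs use $\sum_{s\le n}k_s\le n+m$ inputs. ∎

## B Proof of the Balanced Two-Arm Benchmark

Put $\ell_s=1-x_sa_n/b_n$ for $s\le n$. Then

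$$\sum_s\ell_sx_s=0,\qquad \sum_s\ell_s=\sum_s\ell_s^2=D_n,$$

and $D_n>0$ because $\ell_1\ne\ell_2$. The least-squares intercepts $\widehat\mu_i=D_n^{-1}\sum_s\ell_sY_{i,s}$ are therefore independent $N(\mu_i,\sigma^2/D_n)$ variables, whatever the amplitudes. Their difference has variance $2\sigma^2/D_n$, which gives the error bound. The oracle's averages are independent $N(\mu_i,\sigma^2/n)$ variables, and the same calculation applies.

For $r<1/2$, (9) gives

$$\frac{D_n}{n}=1-\frac{a_n^2}{nb_n}\to1-\frac{1-2r}{(1-r)^2}=\frac1\kappa.$$

For $r=1/2$ we have $a_n\le2\sqrt n$ and $b_n\to\infty$. For $r>1/2$ we have $a_n=o(\sqrt n)$ and $b_n\ge1$. In both cases $D_n/n\to1$. ∎

## C Proof of the Two-Arm Value

**Upper bounds.** Apply Proposition 1 with $n=\lfloor CT/2\rfloor$ and $\Delta=c/\sqrt T$. The rules and their error bounds do not depend on $M$, and the bounds converge to the two values in (4).

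**Lower bound with unknown amplitudes.** Fix $M\ge c/2$, $\lambda>0$, and $0<\gamma<\kappa$, and take $m$ from Theorem 1. Fix $T$, a policy, and a recommendation, and let $R$ be their worst-case error. Force the policy to stop after at most $\lfloor CT\rfloor$ pulls on every history. This leaves $R$ unchanged and makes the cap hold for amplitudes outside $\mathcal B$ as well.

Put $h=c/(2\sqrt T)$. For $\theta\in\{h,-h\}$, let $P_\theta$ be the law of the interaction when

$$\mu_1=\mu_0-\theta,\qquad\mu_2=\mu_0+\theta,\qquad\beta_1,\beta_2\overset{\text{iid}}{\sim}\Pi_\lambda.$$

Arm 1 is best under $P_h$, and arm 2 is best under $P_{-h}$. The parameters are admissible whenever both amplitudes lie in $\mathcal B$. With $p_\lambda:=\Pi_\lambda(\mathbb R\setminus\mathcal B)$, it follows that

$$\tfrac12\big[P_h(\psi\ne1)+P_{-h}(\psi\ne2)\big]\le R+2p_\lambda.\tag{10}$$

Now let $X_1,X_2,\dots$ be i.i.d. $N(\theta,\gamma\sigma^2)$. Answer the policy's pulls with two copies of the procedure in Appendix A, one per arm. Whenever a copy needs an input, take the first unused $X_j$ and supply $\mu_0-X_j$ for arm 1, or $\mu_0+X_j$ for arm 2. This construction does not require knowing $\theta$.

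The simulated interaction has law $P_\theta$. To see this, compare the conditional laws of the next observation given the history and the selected arm $i$.

- Under $P_\theta$, the policy's decision probabilities do not involve the amplitudes, so they cancel from Bayes' formula. The posterior is a product of two factors of the form (6). The next observation therefore has the law (7) computed from arm $i$'s own past, with $\beta_0x_s$ subtracted as in Appendix A.
- In the simulation, all decisions so far depend only on inputs already read and on independent randomization. The next inputs supplied to copy $i$ are thus i.i.d. $N(\mu_i,\gamma\sigma^2)$ and independent of the history. Its output has the same law (7).

Induction on the rounds proves the claim.

If the arms receive $n_1$ and $n_2$ pulls, the number of inputs read is at most

$$(n_1+m)+(n_2+m)\le N:=\lfloor CT\rfloor+2m.$$

Hence $\psi$ is a randomized test of $\theta=h$ against $\theta=-h$ based on $X_1,\dots,X_N$. The likelihood ratio of this sample is $\exp\{2h\sum_{j\le N}X_j/(\gamma\sigma^2)\}$. By the Neyman–Pearson lemma, the average of the two errors is minimized by choosing the larger likelihood, that is, by the sign of $\sum_{j\le N}X_j$. That minimum is $\Phi(-h\sqrt N/[\sigma\sqrt\gamma])$. Together with (10), this gives

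$$R\ \ge\ \Phi\left(-\frac{c\sqrt{C+2m/T}}{2\sigma\sqrt\gamma}\right)-2p_\lambda.\tag{11}$$

The right side does not depend on the policy, the recommendation, or $M$. Neither $m$ nor $p_\lambda$ depends on $T$. Consequently,

$$\underline{\mathfrak R}_{\rm un}\ge\Phi\left(-\frac{c\sqrt C}{2\sigma\sqrt\gamma}\right)-2p_\lambda.$$

Because $\beta_0$ is interior to $\mathcal B$, $p_\lambda\to0$ as $\lambda\to\infty$. Letting $\lambda\to\infty$ and $\gamma\uparrow\kappa$ matches the upper bound.

**Lower bound for the oracle.** Keep the same limits and reveal $\beta_1=\beta_2=\beta_0$ under both signs of $\theta$. With i.i.d. $X_j\sim N(\theta,\sigma^2)$, answer the $s$th pull of arm $i$ by $\mu_0+(-1)^iX_j+\beta_0x_s$, using the first unused $X_j$. This reproduces (1) with one input per pull. The same test bound gives (11) with $\gamma=1$, $m=0$, and no term $2p_\lambda$. This matches the oracle upper bound and completes the proof of Theorem 2. ∎

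## D Proof of the Simultaneous-Tie Theorem

Let $e(n,q)$ be the minimax error over $u\in U$ in a stationary bandit that allows at most $n\ge0$ pulls, where arm $i$ returns independent $N(u_i,1/q)$ samples. Define the nonincreasing function

$$\mathcal V(t):=\inf\{e(n,q):\ n\ge0,\ q>0,\ nq<t\},\qquad t>0.$$

### D.1 The stationary limit

**Lemma 1.** *If $q\to0$ and $nq\to t\in(0,\infty)$, then $e(n,q)\to\mathcal V(t)$. Moreover, $\mathcal V$ is continuous.*

*Proof.* Suppose that $n_0q_0<t$. Averaging $\lceil q_0/q\rceil$ pulls of variance $1/q$ and adding independent noise produces one pull of variance $1/q_0$. Eventually $n_0\lceil q_0/q\rceil\le n$, and then $e(n,q)\le e(n_0,q_0)$. Hence $\limsup e(n,q)\le\mathcal V(t)$.

For the converse, let $L=\sup_{u\in U}\|u\|_\infty$, fix $0<t'\le t$, and put $n'=\min\{n,\lceil t'/q\rceil-1\}$. Then $n'q<t'$ and $n'q\to t'$. Convert an $n$-pull policy into an $n'$-pull policy by answering all later pulls with independent $N(0,1/q)$ noise.

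By the chain rule, the Kullback–Leibler divergence between the two interaction laws is at most $(n-n')qL^2/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives

$$\mathcal V(t')\le e(n',q)\le e(n,q)+\tfrac L2\sqrt{(n-n')q}.$$

Taking $t'=t$ proves the convergence. For $t'<t$, passing to the limit then gives $0\le\mathcal V(t')-\mathcal V(t)\le\frac L2\sqrt{t-t'}$. ∎

### D.2 Reversing the simulation

**Lemma 2.** *For every $\gamma'>\kappa$ there is a finite $m'$ with the following property. After $m'$ initial pulls of an arm, each further pull can be converted online into a new independent $N(\mu,\gamma'\sigma^2)$ sample, without knowing $\mu$ or $\beta$.*

*Proof.* For $s\ge2$, use (8) with $\lambda=0$ and set $Z_s=Y_s-g_s$. The amplitude cancels, leaving $Z_s\sim N(w_s\mu,\sigma^2v_s)$.

As a linear form in $Y_1,\dots,Y_s$, the variable $Z_s$ has a coefficient vector orthogonal to $(x_1,\dots,x_s)$. The first $s$ coefficients of any later $Z_{s'}$ are proportional to $(x_1,\dots,x_s)$. The $Z_s$ are therefore uncorrelated, and hence independent.

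We have $v_s\to1$ and $w_s\to\kappa^{-1/2}$. For $r<1/2$, the second limit follows from (9). For $r\ge1/2$, Appendix B gives

$$0\le1-w_s\le\frac{a_{s-1}^2}{(s-1)b_{s-1}}\to0.$$

Thus, for all $s$ beyond some $m'\ge1$, the variable $Z_s/w_s$ has mean $\mu$ and variance at most $\gamma'\sigma^2$. Add independent normal noise to make the variance equal to $\gamma'\sigma^2$. ∎

### D.3 Comparing the two bandits

The map $y\mapsto\sqrt T(y-\mu_0)$ turns $N(\mu_i,\gamma\sigma^2)$ into $N(u_i,\gamma\sigma^2T)$. Subtracting the revealed transients therefore shows that

$$\mathfrak R^U_{T,\rm or}(C)=e\Big(\lfloor CT\rfloor,\frac1{\sigma^2T}\Big),$$

and Lemma 1 gives the oracle limit.

For unknown amplitudes, fix $0<\gamma<\kappa<\gamma'$ and $\lambda>0$. For all large $T$,

$$e\Big(\lfloor CT\rfloor+Km,\frac1{\gamma\sigma^2T}\Big)-Kp_\lambda\ \le\ \mathfrak R^U_{T,\rm un}(C)\ \le\ e\Big(\lfloor CT\rfloor-Km',\frac1{\gamma'\sigma^2T}\Big).$$

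For the left inequality, run any policy for (1) against $K$ copies of the procedure in Theorem 1, feeding copy $i$ from stationary arm $i$. As in Appendix C, this reproduces the interaction with independent $\Pi_\lambda$ amplitudes, which fall outside $\mathcal B^K$ with probability at most $Kp_\lambda$. For the right inequality, pull each arm $m'$ times and run any stationary policy on the samples from Lemma 2.

Let $T\to\infty$ using Lemma 1. Then let $\lambda\to\infty$, $\gamma\uparrow\kappa$, and $\gamma'\downarrow\kappa$. Continuity of $\mathcal V$ gives (5). ∎
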